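# A short proof of the oracle inequalities for penalization and Goldenshluger–Lepski selection in warped bases regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note concerns the oracle inequalities of Chagny [4] for random design regression in warped bases, where the dimension is chosen by penalization or by the Goldenshluger–Lepski method. We give a short and complete proof, which covers both rules and both known and unknown design distribution. An exact identity reduces the second rule to the first. A fourth moment computation replaces Talagrand's inequality and the truncation of the noise. An $L^2$ bound for changes of variable replaces the coefficient-by-coefficient analysis of the empirical warping. The proof needs only four moments, and it removes a logarithm from the remainder when the design distribution is unknown.

Keywords: Model selection. Oracle inequality. Random design regression. Warped bases.
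AMS Subject Classification: 62G05, 62G08.

## 1. Introduction

### 1.1. Statistical framework

Let $(X_i,Y_i)_{1\le i\le n}$ be i.i.d. pairs with
$$Y_i=f(X_i)+\varepsilon_i,$$
where $\varepsilon_i$ is centered and independent of $X_i$. The design takes values in an interval $(a,b)$, on which it has a density $g>0$ and a cumulative distribution function (c.d.f.) $G$. Put
$$U_i=G(X_i),\qquad h=f\circ G^{-1}.$$
Then $U_i$ is uniform on $[0,1]$ and $Y_i=h(U_i)+\varepsilon_i$.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L^2([0,1])$. The loss is measured by $\|v\|_g^2=\int v^2g$, so that $\|t\circ G-f\|_g=\|t-h\|$. Throughout, we assume $0<\mathbb E[Y_1^4]<\infty$ (the case $Y_1=0$ is trivial) and set
$$\mu=\mathbb E[Y_1^2],\qquad \rho=\mathbb E[Y_1^4]/\mu^2 .$$
Note that $\|h\|^2\le\mu$ and $\rho\ge1$.

### 1.2. Motivation

Kerkyacharian and Picard (2004) [12] proposed to estimate $h$ by a wavelet series and to compose the result with $G$ or with the empirical c.d.f. Chagny (2013) [4] combined this device with model selection. She proved oracle inequalities for a penalized rule, in the tradition of Barron, Birgé and Massart (1999) [2], and for a rule adapted from Goldenshluger and Lepski (2011) [9], called the GL rule below. Warping has since been used for other estimators, for instance by Chagny, Laloë and Servien (2019) [6] and Kist *et al.* (2026) [13]. We know of no other proof of the theorems of [4].

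The proof in [4] truncates the noise, applies Talagrand's inequality, and then bounds the comparison term of the GL rule. When $G$ is unknown, four more error terms appear. They are split further by Taylor expansions of the individual basis functions, up to order three. The penalized rule and several details are treated in the companion preprint [5]. Our purpose is to show that most of this work can be avoided.

### 1.3. Proof strategy

The proof rests on three observations.

First, on nested models the GL criterion is an explicit function of the penalized criterion, see (9). The GL index therefore nearly minimizes the latter, and the standard argument for penalized estimators [2] handles both rules at once. Links between Lepski-type rules and penalization are well known: see Birgé (2001) [3] and Spokoiny and Willrich (2015) [16, Section 2.7]. Our identity comes from Pythagoras' theorem, whose role for the GL method is stressed by Lacour and Massart (2015) [14], and which is used for computation in [4, Section 4.1].

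Second, the squared stochastic error is a quadratic form in independent vectors, and only one model per dyadic range of dimensions needs to be controlled. A crude fourth moment bound is then enough. Such moment computations are classical for degenerate $U$-statistics (Hall (1984) [11], de Jong (1987) [7]). For model selection through moment inequalities, see Baraud (2000) [1].

Third, moving the argument of a periodic function $t$ by at most $\Delta$ changes it by at most $\sqrt2\Delta\|t'\|$ in $L^2$. This bound is deterministic, so it applies directly to the selected estimator. Combining a bound of this kind with Bernstein's inequality is a familiar technique in irregular sampling (Gröchenig (1992) [10]).

We keep four ideas from [4]: the use of the Dvoretzky–Kiefer–Wolfowitz inequality, the commutation of differentiation with Fourier projection, the conditional variance bound of her Lemma 7, and the integration by parts in her Lemma 9. The first of these is the only result beyond elementary ones that we use without proof.

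### 1.4. Organization of the paper

Sections 2 and 3 state the theorems for known and unknown $G$ and show that they contain Theorems 1 and 2 of [4]. Section 4 proves them.

## 2. Case of known design c.d.f.

### 2.1. Assumptions on the models

Let $(S_m)_{m\in\mathcal M_n}$ be a finite collection of subspaces of $L^2([0,1])$ satisfying the assumptions of [4]:

- $[\mathcal M_1]$ The dimension $D_m$ of $S_m$ satisfies $1\le D_m\le n$.
- $[\mathcal M_2]$ $S_m=\operatorname{Span}(\varphi_1,\dots,\varphi_{D_m})$ for a single orthonormal family $(\varphi_j)$.
- $[\mathcal M_3]$ $\sum_{j\le D_m}\varphi_j^2\le\phi_0^2D_m$ for every $m$.

Integrating $[\mathcal M_3]$ gives $\phi_0^2\ge1$. We order the indices by inclusion of the models, call the largest one $m_{\max}$, and put $N=D_{m_{\max}}$. Let $\Pi_m$ be the orthogonal projection onto $S_m$, and set $h_m=\Pi_mh$ and $f_m=h_m\circ G$.

### 2.2. Estimation on a fixed model

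The estimator of $h$ on $S_m$ is
$$\hat h_m=\sum_{j\le D_m}\Big(\frac1n\sum_{i=1}^nY_i\,\varphi_j(G(X_i))\Big)\varphi_j. \tag{1}$$
It minimizes the warped contrast $\|t\|^2-\frac2n\sum_iY_i\,t(G(X_i))$ over $S_m$, and the minimum equals $-\|\hat h_m\|^2$.

### 2.3. Selection rules and main result

For a numerical constant $c$, define
$$V(m)=c\,\phi_0^2\,\mu\,\frac{D_m}{n},\qquad A(m)=\max_{m'\in\mathcal M_n}\Big(\|\hat h_{m'}-\hat h_{m\wedge m'}\|^2-V(m')\Big)_+ .$$
Let $\hat m$ be a measurable minimizer over $\mathcal M_n$ of any one of the criteria
$$V(m)-\|\hat h_m\|^2,\qquad A(m)+V(m),\qquad A(m)+2V(m). \tag{2}$$
The first is the penalized contrast. The other two are the GL criteria used in [4] for known and unknown $G$ respectively.

**Theorem 1.** *Assume $[\mathcal M_1]$–$[\mathcal M_3]$ and $c\ge16$. For each criterion in (2), the estimator $\tilde f=\hat h_{\hat m}\circ G$ satisfies*
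$$\mathbb E\|\tilde f-f\|_g^2\le\min_{m\in\mathcal M_n}\Big\{3\|f-f_m\|_g^2+9c\,\phi_0^2\mu\frac{D_m}{n}\Big\}+\frac{C\phi_0^2\mu\rho^2}{n},$$
*where $C$ is an absolute constant.*

Theorem 1 of [4] assumes that $f$ is bounded and that $\mathbb E|\varepsilon_1|^{2+p}<\infty$ for some $p>4$. It follows from the statement above, because
$$\mathbb E[Y_1^4]\le8\big(\|f\|_\infty^4+1+\mathbb E|\varepsilon_1|^{2+p}\big)\qquad\text{for }p\ge2. \tag{3}$$

## 3. Case of unknown design c.d.f.

### 3.1. The estimators

As in [4], a second i.i.d. sample $X_{-1},\dots,X_{-n}$ with density $g$ is available, independent of $(X_i,Y_i)_{1\le i\le n}$. Let $\hat G_n$ be its empirical c.d.f. We now define $\hat h_m$ by (1) with $\hat G_n$ in place of $G$, select $\hat m$ by (2), and put
$$\tilde f=\hat h_{\hat m}\circ\hat G_n .$$
The models are trigonometric:
$$\varphi_1=1,\qquad\varphi_{2j}(u)=\sqrt2\cos(2\pi ju),\qquad\varphi_{2j+1}(u)=\sqrt2\sin(2\pi ju),$$
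with $D_m=2m+1$ and $\emptyset\ne\mathcal M_n\subset\{1,\dots,\lfloor n/2\rfloor-1\}$. In particular $n\ge4$ and $N\le n$. Since $\sum_{j\le D_m}\varphi_j^2=D_m$, we take $\phi_0=1$.

### 3.2. Main result

**Theorem 2.** *Assume that $h$ is absolutely continuous on $[0,1]$, with $\|h'\|<\infty$ and $h(0)=h(1)$. Assume that $N\le Kn^{1/3}/\ln n$ and $c\ge144$. For each criterion in (2),*
$$\mathbb E\|\tilde f-f\|_g^2\le\min_{m\in\mathcal M_n}\Big\{24\|f-f_m\|_g^2+72c\,\mu\frac{D_m}{n}\Big\}+C_K\frac{\mu\rho^2+\|h'\|^2}{n},$$
*where $C_K$ depends only on $K$.*

We compare this with Theorem 2 of [4].

- That theorem assumes that $f$ and $g$ are $\mathcal C^1$, that $f(a)=f(b)$, that $\mathbb E|\varepsilon_1|^{2+p}<\infty$ for some $p>8/3$, and that $n\ge\exp(\|h'\|^2)$. Then $h$ is continuous on $[0,1]$ and $\mathcal C^1$ on $(0,1)$, with $h(0)=h(1)$ and $\|h'\|<\infty$. Moreover (3) applies, with $\|f\|_\infty\le\|h\|+\|h'\|$. So our assumptions hold, with the same range of dimensions.
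- The remainder has order $1/n$ instead of $\ln(n)/n$, and the condition $n\ge\exp(\|h'\|^2)$ is not needed.
- The proofs in [4] for the GL rule require $c>36$ when $G$ is known, and at least $c>144$ when it is unknown. Theorems 1 and 2 cover all these values.
- Our remainder depends on $K$ and on a higher moment of the noise. Both dependences are present in the proof in [4], although its statement leaves them implicit. The remark ending Section 4 shows that the second one is unavoidable.

## 4. Proofs of the main results

Below, $C$ denotes an absolute constant and $C_K$ a constant depending only on $K$. Their values may differ between occurrences.

### 4.1. A key result

**Proposition 3.** *Assume $[\mathcal M_1]$–$[\mathcal M_3]$. Let $(U_i,Z_i)_{1\le i\le n}$ be i.i.d., with $U_1$ uniform on $[0,1]$, $\mathbb E[Z_1^2]\le\mu$ and $\mathbb E[Z_1^4]\le\rho\mu^2$. Put*
$$\nu(t)=\frac1n\sum_{i=1}^nZ_i\,t(U_i)-\mathbb E[Z_1t(U_1)],\qquad \chi_m^2=\sum_{j\le D_m}\nu(\varphi_j)^2,$$
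$$M=\max_{m\in\mathcal M_n}\Big(\chi_m^2-4\phi_0^2\mu\frac{D_m}{n}\Big)_+ .$$
*Then $\mathbb E[M]\le C\phi_0^2\mu\rho^2/n$.*

**Proof.** Fix $m$, and write $D=D_m$ and $x=\phi_0^2\mu D$. In $\mathbb R^D$, set
$$\zeta_i=Z_i\,(\varphi_j(U_i))_{j\le D},\qquad\xi_i=\zeta_i-\mathbb E\zeta_i,\qquad H_{ik}=\xi_i\cdot\xi_k .$$
By $[\mathcal M_3]$ we have $|\zeta_i|^2\le\phi_0^2DZ_i^2$. Hence
$$\mathbb E H_{11}\le x,\qquad \mathbb E H_{11}^2\le16\,\mathbb E|\zeta_1|^4\le16\rho x^2,\qquad \mathbb E H_{12}^4\le(\mathbb E H_{11}^2)^2\le256\rho^2x^4. \tag{4}$$
For a fixed vector $w$, $\mathbb E(\xi_i\cdot w)^2\le\mathbb E(\zeta_i\cdot w)^2$. We use this twice, and then apply Bessel's inequality to the orthonormal random variables $\varphi_l(U_1)$:
$$\mathbb E H_{12}^2\le\mathbb E(\zeta_1\cdot\zeta_2)^2=\sum_{j,l\le D}\big(\mathbb E[Z_1^2\varphi_j(U_1)\varphi_l(U_1)]\big)^2\le\sum_{j\le D}\mathbb E[Z_1^4\varphi_j^2(U_1)]\le\frac{\rho x^2}{D}. \tag{5}$$

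Now write $n\chi_m^2=\frac1n|\sum_i\xi_i|^2=\mathbb EH_{11}+Q_1+Q_2$, where
$$Q_1=\frac1n\sum_i(H_{ii}-\mathbb EH_{11}),\qquad Q_2=\frac1n\sum_{i\ne k}H_{ik}.$$
By (4), $\mathbb EQ_1^2\le16\rho x^2/n$.

Next, expand $n^4\,\mathbb EQ_2^4$ into terms $\mathbb E[H_{i_1k_1}\cdots H_{i_4k_4}]$. A term vanishes if some index occurs exactly once, since the $\xi_i$ are independent and centered. Two kinds of terms remain.

- There are at most $Cn^3$ terms with three or fewer distinct indices. By Hölder's inequality, each is at most $\mathbb EH_{12}^4$.
- There are at most $Cn^4$ terms with four distinct indices, each occurring twice. After relabeling, such a term is $\mathbb E[H_{12}^2H_{34}^2]$ or $\mathbb E[(H_{12}H_{34})(H_{23}H_{41})]$. By the Cauchy–Schwarz inequality and independence, it is at most $(\mathbb EH_{12}^2)^2$.

Thus (4) and (5) give $\mathbb EQ_2^4\le C\rho^2x^4(n^{-1}+D^{-2})$. Since
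$$(n\chi_m^2-2x)_+\le\Big(Q_1-\frac x2\Big)_++\Big(Q_2-\frac x2\Big)_+\le\frac{2Q_1^2}{x}+\frac{8Q_2^4}{x^3},$$
we obtain
$$\mathbb E\Big(\chi_m^2-2\phi_0^2\mu\frac{D_m}{n}\Big)_+\le\frac{C\phi_0^2\mu\rho^2}{n}\Big(\frac1{D_m}+\frac{D_m}{n}\Big). \tag{6}$$

Finally, group the models according to the interval $[2^k,2^{k+1})$ containing their dimension. Let $m_k$ be the largest model in group $k$, if that group is nonempty. For $m$ in group $k$ we have $\chi_m^2\le\chi_{m_k}^2$ and $4D_m\ge2D_{m_k}$. So $\mathbb E[M]$ is at most the sum of (6) over the $m_k$. This concludes the proof, because
$$\sum_k\Big(\frac1{D_{m_k}}+\frac{D_{m_k}}n\Big)\le\sum_{k\ge0:\,2^k\le n}\Big(2^{-k}+\frac{2^{k+1}}{n}\Big)\le6. \qquad\square$$

From now on, $\nu$, $\chi_m$ and $M$ refer to the choice $Z_i=Y_i$. Thus $\nu(t)=\frac1n\sum_iY_i\,t(U_i)-\langle h,t\rangle$.

### 4.2. Proof of Theorem 1

#### 4.2.1. Main part of the proof

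The selection rules enter only through the following deterministic lemma. It applies whether $G$ is known or not.

**Lemma 4.** *Let $\hat h_m=\Pi_m\hat h$ for some $\hat h\in S_{m_{\max}}$, and let $\hat m$ minimize one of the criteria (2). Suppose that $W\ge0$ satisfies*
$$\|\hat h_m-h_m\|^2\le\tfrac14V(m)+W\qquad\text{for all }m\in\mathcal M_n. \tag{7}$$
*Then*
$$\|\hat h_{\hat m}-h\|^2\le\min_{m\in\mathcal M_n}\big\{3\|h-h_m\|^2+9V(m)\big\}+11W. \tag{8}$$

When $G$ is known, $\|\hat h_m-h_m\|^2=\chi_m^2$. Since $c\ge16$, (7) holds with $W=M$. Taking expectations in (8) and applying Proposition 3 proves Theorem 1. $\square$

#### 4.2.2. Proof of Lemma 4

Let $\Gamma\ge0$ be the penalized criterion minus its minimum:
$$\Gamma(m)=V(m)-\|\hat h_m\|^2+\max_{m'}\big\{\|\hat h_{m'}\|^2-V(m')\big\}.$$
By Pythagoras' theorem, $\|\hat h_{m'}-\hat h_{m\wedge m'}\|^2=(\|\hat h_{m'}\|^2-\|\hat h_m\|^2)_+$. As $(y_+-v)_+=(y-v)_+$ for $v\ge0$, it follows that $A(m)=(\Gamma(m)-V(m))_+$. Equivalently,
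$$A(m)+V(m)=\max\{\Gamma(m),V(m)\}. \tag{9}$$
Each of $\Gamma$, $A+V$ and $A+2V$ therefore lies between $\Gamma$ and $\Gamma+2V$. So all three rules satisfy
$$\Gamma(\hat m)\le\Gamma(m)+2V(m)\qquad\text{for all }m. \tag{10}$$

Put $L_m=\|\hat h_m-h\|^2$. Since $\langle\hat h,\hat h_m\rangle=\|\hat h_m\|^2$, we have
$$L_m=\|h\|^2-\|\hat h_m\|^2+2\langle\hat h-h,\hat h_m\rangle .$$
Fix $m$ and let $d=\hat h_{\hat m}-\hat h_m$. Then (10) reads
$$L_{\hat m}\le L_m+3V(m)-V(\hat m)+2\langle\hat h-h,d\rangle .$$
Because $d\in S_{m\vee\hat m}$, assumption (7) gives
$$2\langle\hat h-h,d\rangle\le4\|\hat h_{m\vee\hat m}-h_{m\vee\hat m}\|^2+\tfrac14\|d\|^2\le V(m)+V(\hat m)+4W+\tfrac12(L_m+L_{\hat m}).$$
Hence $L_{\hat m}\le3L_m+8V(m)+8W$. Since $L_m\le\|h-h_m\|^2+\frac14V(m)+W$, this proves (8). $\square$

### 4.3. Proof of Theorem 2

#### 4.3.1. Notation and properties of the empirical distribution function

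Let $T$ be the empirical c.d.f. of the uniform variables $U_{-i}=G(X_{-i})$. Then $\hat G_n=T\circ G$, so
$$\|\tilde f-f\|_g=\|\hat h_{\hat m}\circ T-h\|.$$
Put $\delta(u)=T(u)-u$ and $\Delta=\sup_{[0,1]}|\delta|$. The Dvoretzky–Kiefer–Wolfowitz inequality [8], with Massart's constant [15], states that $\mathbb P(\Delta>\lambda)\le2e^{-2n\lambda^2}$ for all $\lambda>0$. Integrating it gives $\mathbb E\Delta^2\le1/n$. It also shows that the event
$$\Omega=\{4\pi^4N^3\Delta^4\le1/n\}$$
satisfies
$$\mathbb P(\Omega^c)\le2\exp\Big(-\pi^{-2}\sqrt{n/N^3}\Big)\le2\exp\Big(-\pi^{-2}K^{-3/2}(\ln n)^{3/2}\Big)\le\frac{C_K}{n^3}. \tag{11}$$
On $\Omega$,
$$\sqrt2\,\pi N\Delta\le(N/n)^{1/4}\le1. \tag{12}$$

For $t\in S_m$ we have $t'\in S_m$, and Parseval's identity gives Bernstein's inequality $\|t'\|\le\pi D_m\|t\|$. Since $h(0)=h(1)$, integration by parts gives $h_m'=\Pi_m(h')$, so $\|h_m'\|\le\|h'\|$.

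#### 4.3.2. Preliminary lemmas

**Lemma 5.** *For every $1$-periodic function $t$ of class $\mathcal C^2$,*
$$\|t\circ T-t\|\le\sqrt2\,\Delta\|t'\|,\qquad\|t\circ T-t-\delta t'\|\le\sqrt2\,\Delta^2\|t''\|.$$

**Lemma 6.** *Under the assumptions of Theorem 2, there is a random variable $W\ge0$ with $\mathbb E[W]\le C_K(\mu\rho^2+\|h'\|^2)/n$ such that, on $\Omega$,*
$$\|\hat h_m-h_m\|^2\le36\,\mu\frac{D_m}{n}+W\qquad\text{for all }m\in\mathcal M_n.$$

#### 4.3.3. Main part of the proof

By Bernstein's inequality,
$$\|\hat h_{\hat m}'\|\le\|h_{\hat m}'\|+\pi N\|\hat h_{\hat m}-h_{\hat m}\|\le\|h'\|+\pi N\|\hat h_{\hat m}-h\|.$$
On $\Omega$, Lemma 5 and (12) therefore give
$$\|\tilde f-f\|_g\le\|\hat h_{\hat m}-h\|+\sqrt2\,\Delta\|\hat h_{\hat m}'\|\le2\|\hat h_{\hat m}-h\|+\sqrt2\,\Delta\|h'\|.$$
Since $c\ge144$, Lemma 6 shows that (7) holds on $\Omega$. Squaring the last display and applying Lemma 4, we get
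$$\|\tilde f-f\|_g^2\,\mathbf 1_\Omega\le\min_{m}\big\{24\|h-h_m\|^2+72V(m)\big\}+88W+4\Delta^2\|h'\|^2 .$$
The last two terms have expectation at most $C_K(\mu\rho^2+\|h'\|^2)/n$.

On $\Omega^c$ we use $|\sum_{j\le D_m}\varphi_j(u)\varphi_j(v)|\le N$, which gives $\|\hat h_{\hat m}\|_\infty^2\le N^2\cdot\frac1n\sum_iY_i^2$. This bound is independent of $\Omega$. By (11),
$$\mathbb E\big[\|\tilde f-f\|_g^2\,\mathbf 1_{\Omega^c}\big]\le2(N^2+1)\,\mu\,\mathbb P(\Omega^c)\le\frac{C_K\mu}{n}.$$
Adding the two contributions proves Theorem 2. $\square$

#### 4.3.4. Proof of Lemmas 5 and 6

**Proof of Lemma 5.** The two functions to be bounded are the Taylor remainders
$$R_r(u)=\int_u^{T(u)}(T(u)-v)^{r-1}\,t^{(r)}(v)\,dv,\qquad r=1,2.$$
By the Cauchy–Schwarz inequality,
$$R_r(u)^2\le\Delta^{2r-1}\int_{-\Delta}^{\Delta}t^{(r)}(u+w)^2\,dw .$$
Integrating over $u\in[0,1]$ and using periodicity gives $\|R_r\|^2\le2\Delta^{2r}\|t^{(r)}\|^2$. $\square$

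**Proof of Lemma 6.** By Jensen's inequality, the pairs $(U_{-i},h(U_{-i}))$ also satisfy the assumptions of Proposition 3. Denote the corresponding quantities by $\nu^-$, $\chi_m^-$ and $M^-$.

Let $t\in S_m$ with $\|t\|=1$. For $F$ absolutely continuous and $v\in[0,1]$,
$$\int_0^1(\mathbf 1_{v\le u}-u)F'(u)\,du=\int_0^1F(u)\,du-F(v).$$
Take $F=ht$ and average over $v=U_{-1},\dots,U_{-n}$. This gives
$$\langle h,\delta t'\rangle=-\nu^-(t)-\langle\delta h',t\rangle .$$
Since $\langle\hat h_m,t\rangle=\nu(t\circ T)+\langle h,t\circ T\rangle$, we obtain
$$\langle\hat h_m-h_m,t\rangle=\nu(t)-\nu^-(t)-\langle\delta h',t\rangle+\nu(t\circ T-t)+\langle h,\,t\circ T-t-\delta t'\rangle. \tag{13}$$

By the Cauchy–Schwarz inequality, the first four terms are bounded in absolute value by $\chi_m$, $\chi_m^-$, $\Delta\|h'\|$ and $B$ respectively, where
$$B^2=\sum_{j\le N}\nu(\varphi_j\circ T-\varphi_j)^2 .$$
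By Lemma 5 and Bernstein's inequality, the square of the fifth term is at most $2\pi^4\mu\Delta^4D_m^4$. On $\Omega$, this is at most $\mu D_m/n$. Taking the supremum over $t$ in (13) and squaring, we find that on $\Omega$
$$\|\hat h_m-h_m\|^2\le4\Big(\chi_m^2+(\chi_m^-)^2+\mu\frac{D_m}{n}+(B+\Delta\|h'\|)^2\Big)\le36\,\mu\frac{D_m}{n}+W,$$
with
$$W=4\big(M+M^-+(B+\Delta\|h'\|)^2\big).$$

It remains to bound $\mathbb E[W]$. Given the second sample, $\nu(\varphi_j\circ T-\varphi_j)$ is a centered mean of $n$ i.i.d. variables. Also $|\varphi_j\circ T-\varphi_j|\le\Delta\|\varphi_j'\|_\infty\le\sqrt2\,\pi N\Delta$. Hence
$$\mathbb EB^2\le N\cdot\frac{\mu}{n}\cdot2\pi^2N^2\,\mathbb E\Delta^2\le\frac{2\pi^2\mu N^3}{n^2}\le\frac{C_K\mu}{n}.$$
Proposition 3 bounds $\mathbb E[M]$ and $\mathbb E[M^-]$ by $C\mu\rho^2/n$, and $\mathbb E\Delta^2\le1/n$. The lemma follows. $\square$

**Remark.** The constant in the remainder of Theorem 2 cannot depend only on $K$, $\|h\|$, $\|h'\|$ and $\mu$, even if $1/n$ is replaced by $\ln(n)/n$.

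To see this, take $f=0$, $1\in\mathcal M_n$ and $N\sim Kn^{1/3}/\ln n$. Let $\varepsilon_1$ take each of the values $\pm\sqrt{5cn}$ with probability $1/(10cn)$, and vanish otherwise. Then $\mu=1$, and the minimum in Theorem 2 is $O(1/n)$.

With probability at least $1/(10c)$, exactly one $Y_i$ is nonzero. In that case $\|\hat h_m\|^2=5V(m)$ and $\Gamma(m)=4(V(m_{\max})-V(m))$ for all $m$, so (10) forces $D_{\hat m}\ge N/2$. On the independent event $\Omega$, Lemma 5 and (12) give $\|\tilde f\|_g\ge(1-(N/n)^{1/4})\|\hat h_{\hat m}\|$. The risk is therefore at least $(1-o(1))N/(4n)$, which is not $O(\ln(n)/n)$.
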